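# Locally Optimal Fair Active Ranking for Every Monotone Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorantla and Ahmadian (2024) asked how many noisy pairwise comparisons are needed, in the worst case, to rank $n$ items so that a fairness norm of the items' errors is below $\epsilon$. We answer this question instance by instance, for every monotone norm, under Plackett-Luce and similar feedback models with bounded scores. The complexity of a score vector $\theta$ is the value of a convex program,

$$H(\theta,\epsilon)=\min_{x\ge 0,\ \|x\|\le\epsilon}\ \sum_{i=1}^n\ \max_{j\ne i}\ \frac{1}{(|\theta_i-\theta_j|+x_i+x_j)^2}.$$

One algorithm, with no knowledge of $\theta$, makes $O(n+H(\log\frac n\delta+\log\log (H+3)))$ comparisons in expectation. Conversely, every correct algorithm, even one designed for $\theta$, makes $\Omega(H)-n$ comparisons on some instance within distance $O(\epsilon)$ of $\theta$ in the fairness norm. The constants do not depend on the norm. Group-blind algorithms obey the same characterization, with one more logarithmic factor.

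The neighborhood is necessary: already with two groups, no algorithm is within a factor $o(n^{2/3}/\log n)$ of the best at every single instance. The lower bound rests on a version of Assouad's lemma that holds inside an arbitrary downward-closed set family.

## 1 Introduction

Ranking from noisy pairwise comparisons has been studied since Feige et al. (1994). When the items are people, as in hiring or admissions, it also matters who bears the mistakes. Gorantla and Ahmadian (2024) charge each item the largest margin by which it is better than an item ranked above it. They require a cascaded norm of these errors, $\ell_p$ within groups and $\ell_q$ across groups, to be below $\epsilon$ with probability $1-\delta$.

They determined the worst-case sample complexity of group-blind algorithms up to a logarithm. For group-aware algorithms, their lower bound applies only when comparisons across groups are forbidden, and they suggested that new techniques may be needed to remove this restriction. Their experiments also indicate that the benefit of group labels varies with the scores, which no worst-case bound can express.

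The worst case occurs when all items are nearly tied. In a given population only some of them are. A ranker must then decide which ties to resolve, which to leave, and who pays for those it leaves. The norm couples these decisions, and the ranker does not know in advance where the ties are. This paper determines the cost of this problem near each instance. Our contributions are the following.

1. We introduce the hardness $H(\theta,\epsilon)$ and give an algorithm that attains it, up to a logarithmic factor, on every instance and for every monotone norm (Theorem 6). Its sampling rule does not depend on $\epsilon$.
2. We prove a matching lower bound in an $O(\epsilon)$-ball around every interior instance (Theorem 7). It allows comparisons across groups and does not assume symmetry. The main tool is a localized Assouad lemma (Lemma 9), which is not specific to ranking.
3. We show that local optimality cannot be strengthened to optimality at each single instance (Theorem 10).
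4. We quantify the value of group labels (Theorem 11). Labels that are worth only a constant factor in the worst case can reduce the hardness of an instance by a factor $n^{|1/p-1/q|}$. As a special case, the all-tied instance closes the group-aware gap of Gorantla and Ahmadian up to a logarithmic factor.

Section 2 reviews related works, and Section 3 sets up the problem. Section 4 states the results and sketches the main arguments. The appendices contain complete proofs.

## 2 Related Works

**Fairness in ranking.** Most work on fair ranking takes the scores as known and constrains representation or exposure (Celis et al., 2018; Singh and Joachims, 2018). The closest work to ours is Gorantla and Ahmadian (2024). We take from it the error vector, the correctness criterion, and the distinction between group-aware and group-blind algorithms.

**Norm objectives.** Cascaded norms were used for fair clustering by Chlamtáč et al. (2022). Chakrabarty and Swamy (2019) study optimization under monotone symmetric norms. Group-aware objectives are not symmetric, and we assume only monotonicity.

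**Active ranking from pairwise comparisons.** For the maximum error, the worst-case complexity is $\Theta(n\epsilon^{-2}\log(n/\delta))$ (Saha and Gopalan, 2019; see also Falahatgar et al., 2018). Ren et al. (2019) show that exact ranking costs the sum of the inverse squared gaps, up to logarithmic factors. This sum is the limit of $H$ as $\epsilon\to0$.

Gap-dependent bounds for approximate answers are known for top-$k$ selection, under Hamming error (Heckel et al., 2018) and under aggregate regret (Chen et al., 2017). The truncated gaps in these papers resemble our group-blind formula. We know of no earlier instance-dependent bound for fair active ranking.

**Instance-dependent lower bounds.** Change of measure (Kaufmann et al., 2016) bounds the cost at a fixed instance. Degenne and Koolen (2019) obtain the exact limit as $\delta\to0$ for problems with several correct answers. At moderate confidence such limits can miss the dominant cost (Simchowitz et al., 2017; Al Marjani et al., 2022). We use the local minimax criterion of Hájek (1972).

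Assouad's lemma (Assouad, 1983) uses an entire hypercube of instances, which generally does not fit in a small ball. Versions with a cardinality constraint appear in adaptive sensing, for example in Bull (2013). Our version permits any downward-closed constraint.

## 3 Preliminaries

**Notation.** The items are $[n]$, with $n\ge2$. We write $\mathbf 1_S$ for the indicator vector of $S$, $\triangle$ for symmetric difference, and $\mathrm{TV}$ for total variation distance. Inequalities between vectors hold coordinatewise. A norm is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$.

**Feedback oracle.** Item $i$ has an unknown score $\theta_i$ in a compact interval $J$. The algorithm adaptively queries pairs, and $i$ beats $j$ with probability $f(\theta_i,\theta_j)=1-f(\theta_j,\theta_i)$, independently of the past. The number of queries is denoted by $T$. The *gap* of item $i$ is $\Delta_i=\min_{j\ne i}|\theta_i-\theta_j|$.

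**Definition 1 (Regular oracle).** The oracle is $\lambda$-regular if $J$ has length at least $3\lambda$, the function $f$ takes values in $[\lambda,1-\lambda]$, and

$$\lambda(a-a')\le f(a,b)-f(a',b)\le (a-a')/\lambda\qquad\text{for all }a\ge a'\text{ and }b\text{ in }J.$$

An instance $\theta\in J^n$ is *interior* if every score is at distance at least $\lambda$ from the endpoints of $J$.

The Plackett-Luce oracle $f(a,b)=a/(a+b)$ on $J=[b_0,1]$, with $0<b_0\le1/2$, is $(b_0/4)$-regular. The Thurstone model on a bounded interval is also regular. In both models $J$ can be enlarged at the price of a smaller $\lambda$. We fix $\lambda>0$ throughout, and **all implicit constants depend only on $\lambda$**. Our algorithm needs $\lambda$ but not $f$. Our lower bounds hold even when $f$ is known.

**Ranking performance.** The error of item $i$ in a ranking $\sigma$ is

$$d_i(\sigma;\theta)=\max\big(\{0\}\cup\{\theta_i-\theta_j:\ j\text{ is above }i\text{ in }\sigma\}\big).$$

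An objective is a monotone norm $N$ of the vector $d$. For groups $G_1,\dots,G_\gamma$ of sizes $n_h$ and weights $w(h)>0$, the objective of Gorantla and Ahmadian is

$$N(d)=\Big(\sum_{h=1}^{\gamma}w(h)\Big(\sum_{i\in G_h}|d_i|^p\Big)^{q/p}\Big)^{1/q},\qquad p,q\ge1. \tag{1}$$

We describe what the algorithm knows about the groups by a finite family $\mathcal F$ of monotone norms that contains the true objective. Its *envelope* is the monotone norm $\|x\|=\max_{N\in\mathcal F}N(x)$.

**Definition 2 ($(\epsilon,\delta)$-PACF-Ranker).** An algorithm is a probably approximately correct and fair ranker for $\mathcal F$ if, on every $\theta\in J^n$, it stops almost surely and its output $\sigma$ satisfies

$$\Pr[N(d(\sigma;\theta))<\epsilon]\ge1-\delta\qquad\text{for each }N\in\mathcal F.$$

**Remark (Group-aware and group-blind).** In the group-aware setting, $\mathcal F$ consists of a single norm. In the group-blind setting, $\mathcal F$ is closed under permutations of the items. For example, it may contain (1) for every assignment of the items to groups of given sizes. Partially known labels and overlapping groups are also covered.

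**Proposed complexity measure.** Give each item a tolerance $x_i\ge0$, and set

$$m_{ij}(x)=|\theta_i-\theta_j|+x_i+x_j,\qquad \rho_i(x)=\min_{j\ne i}m_{ij}(x).$$

**Definition 3 (Hardness).** $\displaystyle H(\theta,\epsilon)=\min\Big\{\sum_i\rho_i(x)^{-2}:\ x\ge0,\ \|x\|\le\epsilon\Big\}$.

A pair is easy if its scores are far apart, or if either item can afford to be placed below the other. For the $\ell_\infty$ norm, $H=\sum_i(\Delta_i+2\epsilon)^{-2}$. For two tied items and the norm $a|d_1|+|d_2|$ with $a\ge1$, we get $H=2/\epsilon^2$ however large $a$ is. This reflects the option of ranking item 1 first when in doubt.

**Lemma 4.** *The program defining $H$ is convex and its minimum is attained. For every $K\ge1$:*

1. $H(\theta,\epsilon)\le K^2H(\theta,K\epsilon)$.
2. *If $\|\theta'-\theta\|\le K\epsilon$, then $H(\theta',\epsilon)\le(1+K)^2H(\theta,\epsilon)$.*

**Definition 5 (Local sample complexity).** Let $C_0=10^5$. Define

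$$Q(\theta)=\inf_{\mathcal A}\ \sup\big\{\mathbf E_{\theta'}[T]:\ \theta'\in J^n,\ \|\theta'-\theta\|\le C_0\epsilon\big\},$$

where $\mathcal A$ ranges over all $(\epsilon,\delta)$-PACF-Rankers for $\mathcal F$.

The competing ranker may be designed for $\theta$. In effect, it is told the scores to within a constant multiple of the target accuracy. We have not tried to optimize $C_0$. The paper addresses two questions:

1. *What is $Q(\theta)$?*
2. *Can one algorithm attain it for all $\theta$ at once?*

## 4 Theoretical Results

We begin with the algorithm. Following Saha and Gopalan (2019), it compares items with a pivot. To *sample* item $i$ is to compare it with item 1, or to toss a fair coin if $i=1$. The outcome has mean $\mu_i=f(\theta_i,\theta_1)$.

Suppose that $i$ has been sampled $t$ times, and let $\ell=\lfloor\log_2t\rfloor$. Let $\hat\mu_i$ be the mean of its first $2^\ell$ samples, and put

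$$r_i=\sqrt{\frac{\ln(4n(\ell+1)^2/\delta)}{2^{\ell+1}}},\qquad [L_i,U_i]=[\hat\mu_i-r_i,\ \hat\mu_i+r_i].$$

---

**Algorithm 1: Cover-or-Sample**

**Input:** the envelope $\|\cdot\|$ and the parameters $\epsilon,\delta,\lambda$.

Sample every item once. Then repeat the following steps.

1. Let $E$ be the set of pairs whose intervals intersect. Let $y$ attain
$$V=\min\{\|y\|:\ y\ge0,\ \ y_i+y_j\ge r_i+r_j\ \text{ for all }\{i,j\}\in E\}.$$
2. If $2V<\lambda\epsilon$, **return** a ranking that puts $i$ above $j$ whenever $i\neq j$ and $U_i-L_j>2y_i$.
3. Otherwise, find a distribution $\xi$ on $E$ such that
$$\mathbf E_{\{i,j\}\sim\xi}\Big[\frac{z_i+z_j}{r_i+r_j}\Big]\le\frac{\|z\|}{V}\qquad\text{for all }z\ge0. \tag{2}$$
Draw a pair from $\xi$ and sample the item of the pair with the larger radius, breaking ties arbitrarily.

---

**Theorem 6 (Upper bound).** *For every $\mathcal F$, $\epsilon>0$ and $\delta\in(0,1/2]$, Algorithm 1 is an $(\epsilon,\delta)$-PACF-Ranker. On every instance $\theta$, with $H=H(\theta,\epsilon)$,*

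$$\mathbf E_\theta[T]=O\Big(n+H\Big(\log\frac n\delta+\log\log(H+3)\Big)\Big).$$

*Proof Sketch.* Step 1 is a fractional vertex cover of the unresolved pairs. Step 2 rounds it at a loss of a factor two, as in Hochbaum (1982). Step 3 samples from the dual solution.

Let $x$ be the unknown optimizer of $H$. Applying (2) with $z=x$ shows that, with probability at least $1/2$, the sampled item $k$ still has radius $\Omega(\rho_k(x))$. So at least half of the samples, in expectation, can be charged to the optimum. This charging is in the spirit of Pitt's (1985) randomized vertex cover algorithm. Appendix B.1 has the details. ∎

The parameter $\epsilon$ enters only the stopping rule. The same sampling process therefore meets this bound at every accuracy.

**Theorem 7 (Local lower bound).** *Let $\delta\le1/100$ and let $\theta$ be interior. Put $\kappa=1$ if $|\mathcal F|=1$, and $\kappa=\lceil8\ln(100n)\rceil$ otherwise. For every $(\epsilon,\delta)$-PACF-Ranker for $\mathcal F$, there is $\theta'\in J^n$ with $\|\theta'-\theta\|\le C_0\epsilon$ and*

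$$\mathbf E_{\theta'}[T]\ \ge\ c\,H(\theta,\epsilon)/\kappa-n,$$

*where $c>0$ depends only on $\lambda$.*

Together with Lemma 4(2), these theorems answer both questions.

**Corollary 8.** *Under the assumptions of Theorem 7,*

$$\frac{cH}{\kappa}-n\ \le\ Q(\theta)\ \le\ O\Big(n+H\Big(\log\frac n\delta+\log\log(H+3)\Big)\Big).$$

*Algorithm 1 attains the upper bound for all $\theta$ simultaneously.*

To prove Theorem 7, we find disjoint close pairs that carry a constant fraction of $H$. Reversing subsets of these pairs gives a hypercube of instances. The difficulty is that the ball may contain only a tiny and irregular part of this cube. Within that part, seeing one reversal can reveal a great deal about the others. The next lemma shows that this helps an algorithm by at most a constant factor.

**Lemma 9 (Localized Assouad lemma).** *Let $M$ be a nonempty finite set, and let $\mathcal K$ be a nonempty family of subsets of $M$ that is closed under taking subsets. For each $R\subseteq M$, let $P_R$ be the law of a random set $\hat R\subseteq M$ with*

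$$P_R[R\setminus\hat R\in\mathcal K]\ge1-\delta.$$

*Then there is a distribution $\pi$, supported on unions of three members of $\mathcal K$, such that for every $e\in M$,*

$$\mathbf E_{R\sim\pi}\Big[\,3P_R[e\in R\triangle\hat R]+\mathrm{TV}(P_R,P_{R\cup\{e\}})\Big]\ \ge\ \frac1{12}-\delta .$$

*Proof Sketch.* Take the union of three independent members of $\mathcal K$, occasionally add one element, run the estimator, and keep the elements that it misses. Brouwer's theorem gives a stationary law for this operation.

Suppose that the inequality fails at $e$. Then the estimator has little effect on the odds that $e$ is present, given the rest of the set. Taking the union doubles any lower bound on these odds that holds for two of the three sets. The two-out-of-three recursion, familiar from von Neumann (1956), keeps the exceptional probability below $1/6$ at every step. By stationarity the odds are unbounded, which is impossible. Appendix B.2 has the details. ∎

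**Addressing the neighborhood.** For exact ranking, the sum of the inverse squared gaps is a lower bound at the instance itself (Ren et al., 2019). For fair ranking, the analogous statement fails by a polynomial factor. This remains so for the symmetric algorithms of Gorantla and Ahmadian, which may use the group labels but not the names of the items.

**Theorem 10 (No pointwise optimal ranker).** *Consider (1) with two groups of size $n/2$, unit weights and $p=q=1$. Let $\epsilon=1/n$ and $\delta=1/100$, with $n$ large and even. There is a finite set of instances, each with $H=\Theta(n^5)$, such that:*

1. *Each of them admits a symmetric group-aware $(\epsilon,\delta)$-PACF-Ranker with expected cost $O(n^{13/3}\log n)$ on that instance.*
2. *Every $(\epsilon,\delta)$-PACF-Ranker has expected cost $\Omega(n^5)$ on one of them.*

**The value of group labels.** By Corollary 8, the value of the labels near an instance is governed by the ratio of two hardnesses. These can often be computed explicitly.

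**Theorem 11 (Group-blind and group-aware hardness).**

1. *Suppose that the envelope is permutation invariant, as in the group-blind setting. Let $\psi(k)$ be the norm of the indicator of a $k$-element set. Let $s$ be the largest $t>0$ with $t\cdot\psi(|\{i:\Delta_i<t\}|)\le\epsilon$. Then*
$$H(\theta,\epsilon)=\Theta\Big(\sum_i\max\{\Delta_i,s\}^{-2}\Big).$$
2. *For the group-aware objective (1) with all $n_h\ge2$, put $A_h=n_h^{1+2/p}w(h)^{2/q}$. Then*
$$\max_\theta H(\theta,\epsilon)=\Theta\Big(\epsilon^{-2}\Big(\sum_hA_h^{q/(q+2)}\Big)^{(q+2)/q}\Big),$$
*and the maximum is attained at every constant score vector.*
3. *Consider (1) with $\sqrt n$ groups of size $\sqrt n$ and unit weights, where the group-blind ranker knows the sizes. The worst-case group-blind and group-aware hardnesses agree up to a constant. Yet for $\epsilon\le n^{-2}$, their ratio is $\Omega(n^{|1/p-1/q|})$ on some interior instance.*

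The first term in the group-aware upper bound of Gorantla and Ahmadian is $\epsilon^{-2}\gamma^{2/q}\sum_hA_h$, apart from the logarithm. The expression in part 2 is never larger, by Hölder's inequality. It is smaller by a factor of order $\gamma^{2/q}$ when one group dominates its sum. No separate term for merging the groups is needed.

**Addressing the gap.** Our bounds differ by a logarithmic factor, and by a further $\log n$ when the objective is not known exactly. The factor $\log(n/\delta)$ cannot be deleted from Theorem 6. For the $\ell_\infty$ norm we have $H\le n/\epsilon^2$, whereas $\Omega(n\epsilon^{-2}\log(n/\delta))$ comparisons are needed in the worst case (Saha and Gopalan, 2019). We do not determine on which instances this factor is necessary.

## 5 Conclusion

One convex program describes the local sample complexity of fair active ranking up to logarithmic factors, for every monotone norm and every level of knowledge about the groups. One algorithm attains it on all instances, and optimality at each single instance is impossible.

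It remains open to find the exact logarithmic factors, including the dependence on $\delta$. Our constants also depend on the range of the scores. It would be interesting to treat Plackett-Luce models with unbounded score ratios, and preference models without scores.

## A Missing Proof from Section 3

*Proof of Lemma 4.* Each $\rho_i$ is a nonnegative minimum of affine functions. Hence $\rho_i^{-2}$ is convex and continuous as a map into $(0,\infty]$. The feasible set is compact and contains a strictly positive vector. So the minimum is finite and attained.

Part 1 follows from $m_{ij}(x/K)\ge m_{ij}(x)/K$.

For part 2, let $x$ be optimal for $\theta$, and put $x'=(x+|\theta'-\theta|)/(1+K)$. Then $\|x'\|\le\epsilon$, and the triangle inequality gives

$$|\theta'_i-\theta'_j|+x'_i+x'_j\ \ge\ \frac{|\theta_i-\theta_j|+x_i+x_j}{1+K}.$$

Taking minima over $j$ and summing the inverse squares proves the claim. ∎

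## B Missing Proofs from Section 4

### B.1 Upper bound

*Proof of Theorem 6.*

**The algorithm is well defined.** In Step 3 we have $V>0$, so $E\neq\emptyset$. By homogeneity,

$$\max_{z\ge0,\ \|z\|\le1}\ \min_{\{i,j\}\in E}\frac{z_i+z_j}{r_i+r_j}=\frac1V .$$

The minimax theorem now gives a distribution $\xi$ satisfying (2).

For Step 2, draw an arc $i\to j$ between distinct items when $L_j<U_i-2y_i$. We must show that this digraph is acyclic. If $i\to j$ and $j\to i$, then the two intervals intersect. Adding the two inequalities gives $y_i+y_j<r_i+r_j$, contrary to Step 1. So there is no cycle of length two.

In a longer cycle, choose $i$ maximizing $U_i-2y_i$, and let $k\to j\to i$ be consecutive arcs. Then $L_j<U_k-2y_k\le U_i-2y_i$. So $i\to j$, which gives a cycle of length two.

**Concentration.** Generate an infinite sequence of samples for each item in advance. Let $Z$ be the maximum of $1$ and the supremum of $|\hat\mu_i-\mu_i|/r_i$ over all items $i$ and all levels $\ell\ge0$. By Hoeffding's inequality, for $z\ge1$,

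$$\Pr[Z>z]\le\sum_{\ell\ge0}2n\Big(\frac{\delta}{4n(\ell+1)^2}\Big)^{z^2}\le\delta\exp(1-z^2).$$

Thus $\Pr[Z=1]\ge1-\delta$ and $\mathbf E[Z^3]=O(1)$.

**Correctness.** Suppose that $Z=1$. If $j$ is above $i$ in the output, then $\mu_i-\mu_j\le U_i-L_j\le2y_i$. Regularity gives $d\le2y/\lambda$. Hence $\|d\|\le2V/\lambda<\epsilon$, and so $N(d)<\epsilon$ for all $N\in\mathcal F$.

**Sample complexity.** Let $x$ be optimal for $H$, and write $\rho_i=\rho_i(x)$. Call an execution of Step 3 *useful* if the pair drawn satisfies

$$x_i+x_j\le4(r_i+r_j)/\lambda.$$

In Step 3 we have $\|x\|/V\le2/\lambda$. By (2) and Markov's inequality, each execution is useful with conditional probability at least $1/2$, given the past. Summing over time,

$$\mathbf E[T]\le n+2\,\mathbf E[\text{number of useful executions}]. \tag{3}$$

Consider a useful execution that draws $\{i,j\}$ and samples $k\in\{i,j\}$. The intervals intersect, so $|\theta_i-\theta_j|\le(1+Z)(r_i+r_j)/\lambda$. Since $r_k$ is the larger radius,

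$$\rho_k\le m_{ij}(x)\le(5+Z)(r_i+r_j)/\lambda\le12Zr_k/\lambda .$$

Let $t\ge1$ be the current number of samples of $k$. Put $a=144Z^2/(\lambda\rho_k)^2$ and $\Lambda=\ln(4n/\delta)$. As $t<2^{\ell+1}$, the last display implies

$$t\le a\big(\Lambda+2\ln(1+\log_2t)\big).$$

Using $\ln(1+\log_2t)\le\sqrt t$, we first get $t\le a^2(\Lambda+2)^2$. Substituting this back gives $t=O\big(a(\Lambda+\ln\ln(a+3))\big)$.

Each value of $t$ occurs at most once for each item, and $\sum_k\rho_k^{-2}=H$. So the number of useful executions is $O\big(Z^3H(\Lambda+\ln\ln(H+3))\big)$. Inequality (3) gives the stated bound. In particular, the algorithm stops almost surely. ∎

### B.2 The localized Assouad lemma

*Proof of Lemma 9.* We write $A+e$ for $A\cup\{e\}$.

**A stationary law.** Fix $\iota\in(0,1)$ and put $t_0=\iota/|M|$. Let $I$ be a random set that equals $\{e\}$ with probability $t_0$ for each $e$ with $\{e\}\in\mathcal K$, and is empty otherwise. Given a distribution $\nu$ on $\mathcal K$, perform the following experiment.

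1. Draw $S_1,S_2,S_3\sim\nu$ and $I$ independently. Set $R=S_1\cup S_2\cup S_3\cup I$.
2. Draw $\hat R\sim P_R$. Set $S=R\setminus\hat R$ if this set is in $\mathcal K$, and $S=\emptyset$ otherwise.

The map from $\nu$ to the law of $S$ is a polynomial map of a simplex into itself. By Brouwer's theorem it has a fixed point. From now on $\nu$ is this fixed point, and $\pi$ is the corresponding law of $R$.

Fix $e\in M$. Below, $A$ and $B$ range over subsets of $M\setminus\{e\}$. Define

$$\zeta=\Pr[e\in S],\qquad \beta(A)=\mathrm{TV}(P_A,P_{A+e})+P_A[e\in\hat R]+\delta,\qquad b=\sum_A\pi(A)\beta(A).$$

We will prove that

$$\alpha:=\iota+3\zeta+b>1/12. \tag{4}$$

**Coupling the runs on $A$ and $A+e$.** If $B+e\in\mathcal K$, let

$$\Gamma(A,B)=\sum_{Y\subseteq M:\ e\notin Y,\ A\setminus Y=B}\min\{P_A(Y),P_{A+e}(Y)\}.$$

Otherwise let $\Gamma(A,B)=0$. Since $\mathcal K$ is closed under taking subsets,

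$$\Pr[S=B\mid R=A]\ge\Gamma(A,B),\qquad \Pr[S=B+e\mid R=A+e]\ge\Gamma(A,B). \tag{5}$$

The sum of $\min\{P_A(Y),P_{A+e}(Y)\}$ over all $Y$ is $1-\mathrm{TV}(P_A,P_{A+e})$. The sets $Y$ that contain $e$ contribute at most $P_A[e\in\hat R]$. Those with $(A+e)\setminus Y\notin\mathcal K$ contribute at most $\delta$. Therefore

$$\sum_B\Gamma(A,B)\ge1-\beta(A). \tag{6}$$

If $\{e\}\notin\mathcal K$, then $\Gamma=0$ and $R$ never contains $e$. In this case (6) gives $b\ge1$, and (4) holds. Assume from now on that $\{e\}\in\mathcal K$.

**Three inequalities.** For a distribution $\omega$ on subsets of $M$ and $t>0$, put

$$\Phi_t(\omega)=\sum_A\min\{\omega(A),\ \omega(A+e)/t\}.$$

We claim that for every $t>0$,

$$\Phi_t(\nu)\ge\Phi_t(\pi)-b, \tag{7}$$

$$\Phi_{t_0}(\pi)\ge1-\iota-3\zeta, \tag{8}$$

$$\Phi_{2t}(\pi)\ge1-\iota-3\zeta-3\big(1-\Phi_t(\nu)\big)^2. \tag{9}$$

To prove (7), let $g(A)=\min\{\pi(A),\pi(A+e)/t\}$. By stationarity and (5), both $\nu(B)$ and $\nu(B+e)/t$ are at least $\sum_Ag(A)\Gamma(A,B)$. Now sum over $B$, and use (6) and $g(A)\le\pi(A)$.

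To prove (8), let $\omega$ be the law of $S_1\cup S_2\cup S_3$. Then $\pi(A)\ge(1-\iota)\omega(A)$ and $\pi(A+e)\ge t_0\,\omega(A)$. Hence $\Phi_{t_0}(\pi)\ge(1-\iota)(1-\zeta)^3\ge1-\iota-3\zeta$.

To prove (9), use independent extra randomness to mark each $S_k$ as good or not. A set that contains $e$ is never good, and for the other sets we arrange that

$$\Pr[S_k=B\text{ and }S_k\text{ is good}]=\min\{\nu(B),\ \nu(B+e)/t\}.$$

Each $S_k$ is then good with probability $\Phi_t(\nu)$. Let $\mathcal G$ be the event that $I=\emptyset$, no $S_k$ contains $e$, and at least two of the $S_k$ are good. By a union bound, $\Pr[\mathcal G]$ is at least the right side of (9).

Clearly $\pi(A)\ge\Pr[\mathcal G,\ R=A]$. Moreover,

$$\begin{aligned}\pi(A+e)&\ge\sum_{k=1}^3\Pr[I=\emptyset,\ R=A+e,\ \text{only }S_k\text{ contains }e]\\ &\ge t\sum_{k=1}^3\Pr[I=\emptyset,\ R=A,\ S_k\text{ is good}]\\ &\ge2t\Pr[\mathcal G,\ R=A].\end{aligned}$$

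The middle step compares the outcomes $S_k=B+e$ and $S_k=B$ with the other two sets held fixed. Summing over $A$ gives $\Phi_{2t}(\pi)\ge\Pr[\mathcal G]$, which proves (9).

**The recursion.** Let $\varphi_\ell=1-\Phi_{2^\ell t_0}(\nu)\ge0$. Inequalities (7)–(9) give

$$\varphi_0\le\alpha,\qquad \varphi_{\ell+1}\le\alpha+3\varphi_\ell^2.$$

If $\alpha\le1/12$, then $\varphi_\ell\le1/6$ for all $\ell$ by induction. But $\Phi_t(\nu)\le1/t$, so $\varphi_\ell\to1$. This contradiction proves (4).

**Removing the extra element.** Since $\zeta\le\Pr[e\in R\setminus\hat R]$, inequality (4) yields, for every $e\in M$,

$$\mathbf E_{R\sim\pi}\big[3P_R[e\in R\triangle\hat R]+\mathrm{TV}(P_R,P_{R+e})\big]\ge1/12-\delta-\iota.$$

The left side is linear in $\pi$. Also, $\pi$ puts mass at least $1-\iota$ on unions of three members of $\mathcal K$. Any limit point of these distributions as $\iota\to0$ has the required properties. ∎

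### B.3 Lower bound

We use Lemma 1 of Kaufmann et al. (2016), with the pairs of items as arms. It concerns two instances whose arm distributions $\eta_a,\eta'_a$ are mutually absolutely continuous, and an algorithm that stops almost surely. For every event $\mathcal E$ determined by the run,

$$\sum_a\mathbf E_\eta[T_a]\,\mathrm{KL}(\eta_a,\eta'_a)\ge\mathrm{kl}\big(\Pr\nolimits_\eta[\mathcal E],\Pr\nolimits_{\eta'}[\mathcal E]\big). \tag{10}$$

Here $T_a$ is the number of pulls of arm $a$, and $\mathrm{kl}$ is the binary relative entropy.

**Lemma 12.** *Let $M$ be a nonempty set of disjoint pairs $e=(i_e,j_e)$, with numbers $m_e>0$, and put $W=\sum_{e\in M}m_e^{-2}$. Let $(\theta^R)_{R\subseteq M}$ be instances in $J^n$ such that, for $e\notin R$, the instance $\theta^{R+e}$ is obtained from $\theta^R$ by raising the score of $j_e$ by $2m_e$. Let $\mathcal K$ be as in Lemma 9.*

*Suppose that on each $\theta^R$ an algorithm stops almost surely and outputs a set $\hat R$ that satisfies, with probability at least $0.99$,*

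$$R\setminus\hat R\in\mathcal K\qquad\text{and}\qquad\sum_{e\in R\triangle\hat R}m_e^{-2}\le W/300. \tag{11}$$

*Then $\mathbf E_{\theta^R}[T]\ge\lambda^3W/7200$ for some union $R$ of three members of $\mathcal K$.*

*Proof.* Let $P_R$ be the law of the output on $\theta^R$, and write $\tau_e(R)=\mathrm{TV}(P_R,P_{R+e})$. Take $\pi$ from Lemma 9, with $\delta=1/100$. By (11), for every $R$,

$$\sum_em_e^{-2}P_R[e\in R\triangle\hat R]\le\Big(\frac1{300}+\frac1{100}\Big)W=\frac W{75}.$$

Multiply the inequality of Lemma 9 by $m_e^{-2}$ and sum over $e$. This gives

$$\mathbf E_\pi\sum_em_e^{-2}\tau_e(R)\ge\Big(\frac1{12}-\frac1{100}-\frac3{75}\Big)W=\frac W{30}.$$

By the Cauchy–Schwarz inequality, $\mathbf E_\pi\sum_em_e^{-2}\tau_e(R)^2\ge W/900$.

Passing from $\theta^R$ to $\theta^{R+e}$ affects only the comparisons that involve $j_e$, and it changes their winning probabilities by at most $2m_e/\lambda$. Since $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, each such comparison has divergence at most $8m_e^2/\lambda^3$.

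Let $T_e$ count the comparisons that involve $j_e$. Then (10) and Pinsker's inequality give

$$\tau_e(R)^2\le4m_e^2\,\mathbf E_{\theta^R}[T_e]/\lambda^3.$$

As $\sum_eT_e\le2T$, we obtain $W/900\le8\,\mathbf E_\pi\mathbf E_{\theta^R}[T]/\lambda^3$. Some $R$ in the support of $\pi$ therefore satisfies the claim. ∎

*Proof of Theorem 7.* Put $K=5\cdot10^4$ and $H'=H(\theta,K\epsilon)$. By Lemma 4, $H'\ge H(\theta,\epsilon)/K^2$. If $H'<64n/\lambda^2$, the theorem is trivial for small enough $c$. So assume that $H'\ge64n/\lambda^2$. Let $x$ be optimal for $H'$, and abbreviate $m_{ij}=m_{ij}(x)$ and $\rho_i=\rho_i(x)>0$.

**An optimality condition.** Let $u\ge0$ satisfy $\|u\|\le K\epsilon$. For $t\in[0,1)$, the vector $(1-t)x+tu$ is feasible, and $\rho_i((1-t)x+tu)\ge(1-t)\rho_i+tu_i$. Thus

$$\sum_i\big((1-t)\rho_i+tu_i\big)^{-2}\ge H',$$

with equality at $t=0$. Differentiating there gives $\sum_iu_i\rho_i^{-3}\le H'$. By scaling,

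$$\sum_iu_i\rho_i^{-3}\le\frac{\|u\|}{K\epsilon}\,H'\qquad\text{for all }u\ge0. \tag{12}$$

**A matching that carries the hardness.** Scan all pairs in increasing order of $m_{ij}$, and keep a pair if neither of its items is already matched. For a kept pair $e=\{i,j\}$, write $m_e=m_{ij}$.

For $t>0$, let $V_t$ be the set of items in kept pairs with $m_e\le2t$. Any two items $i,i'$ outside $V_t$ have $m_{ii'}>2t$. So an item $i\notin V_t$ with $\rho_i\le t$ has a partner $j\in V_t$ with $m_{ij}\le t$. Two such items cannot share a partner, because $m_{ii'}\le m_{ij}+m_{ji'}$. Therefore

$$|\{i:\rho_i\le t\}|\le2|V_t|=4\,|\{e:m_e\le2t\}|.$$

Integrating against $2t^{-3}\,dt$ gives $H'\le16\sum_em_e^{-2}$.

The kept pairs with $m_e>\lambda/2$ contribute at most $2n/\lambda^2\le H'/32$ to $\sum_em_e^{-2}$. Discard them, and call the remaining matching $M$. Then

$$W:=\sum_{e\in M}m_e^{-2}\ge H'/32.$$

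**Class of instances.** Order each pair $e=(i_e,j_e)\in M$ so that $\theta_{i_e}\ge\theta_{j_e}$. For $R\subseteq M$, define

$$\theta^R_{i_e}=\theta_{i_e}+x_{i_e},\qquad \theta^R_{j_e}=\begin{cases}\theta_{j_e}-x_{j_e}&\text{if }e\notin R,\\ \theta_{j_e}-x_{j_e}+2m_e&\text{if }e\in R.\end{cases}$$

All other scores are unchanged. The two scores of $e$ differ by exactly $m_e$, and $j_e$ is the better item exactly when $e\in R$. Both scores lie in $[\theta_{j_e}-m_e,\ \theta_{i_e}+2m_e]$. This interval is contained in $J$, since $\theta$ is interior and $m_e\le\lambda/2$.

Let $v(S)=\sum_{e\in S}m_e\mathbf 1_{\{j_e\}}$, and put

$$\mathcal K=\{S\subseteq M:\ \|v(S)\|\le5\epsilon\}.$$

By monotonicity, $\mathcal K$ is closed under taking subsets. We have $|\theta^R-\theta|\le x+2v(R)$. Hence, if $R$ is a union of three members of $\mathcal K$,

$$\|\theta^R-\theta\|\le(K+30)\epsilon\le C_0\epsilon. \tag{13}$$

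**From rankings to sets.** Run the ranker $\kappa$ times independently. Let $\hat R$ consist of the pairs $e$ for which more than half of the runs put $j_e$ above $i_e$.

Fix the instance $\theta^R$. For $D\subseteq M$, let $u(D)$ be the vector with entry $m_e$ at the better item of each $e\in D$, and zero elsewhere. A ranking that misorders all pairs in $D$ has $d\ge u(D)$. We claim that

$$\Pr\big[\|u(R\triangle\hat R)\|\le5\epsilon\big]\ge0.99. \tag{14}$$

If $|\mathcal F|=1$, then $\kappa=1$ and $R\triangle\hat R$ is the set of misordered pairs. So (14) follows from the correctness of the ranker.

Otherwise, let $D$ be the set of pairs that a single run misorders with probability at least $1/4$. For each $N\in\mathcal F$,

$$\mathbf E\big[d\cdot\mathbf 1\{N(d)<\epsilon\}\big]\ge(1/4-\delta)\,u(D).$$

By Jensen's inequality, the left side has $N$-norm at most $\epsilon$. Hence $N(u(D))\le5\epsilon$ for every $N\in\mathcal F$, that is, $\|u(D)\|\le5\epsilon$. By Hoeffding's inequality, a pair outside $D$ is misordered by at least half of the runs with probability at most $\exp(-\kappa/8)\le1/(100n)$. So $R\triangle\hat R\subseteq D$ with probability at least $0.99$, which proves (14).

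**Applying Lemma 12.** On the event in (14), write $u=u(R\triangle\hat R)$. Since $v(R\setminus\hat R)\le u$, we have $R\setminus\hat R\in\mathcal K$. Both items $i$ of a pair $e$ satisfy $\rho_i\le m_e$. So (12) gives

$$\sum_{e\in R\triangle\hat R}m_e^{-2}\le\sum_iu_i\rho_i^{-3}\le\frac{H'}{10^4}\le\frac{32W}{10^4}\le\frac W{300}.$$

Thus (11) holds. Lemma 12 yields a set $R$ that satisfies (13) and

$$\kappa\,\mathbf E_{\theta^R}[T]\ge\frac{\lambda^3W}{7200}\ge\frac{\lambda^3H(\theta,\epsilon)}{7200\cdot32\,K^2},$$

where $T$ is the cost of a single run. Take $\theta'=\theta^R$. ∎

### B.4 Group-blind and group-aware hardness

*Proof of Theorem 11.*

**Part 1.** The function $t\mapsto t\,\psi(|\{i:\Delta_i<t\}|)$ is nondecreasing and left-continuous. It tends to $0$ as $t\to0$ and is unbounded, so $s$ exists. Write $\Sigma=\sum_i\max\{\Delta_i,s\}^{-2}$. The vector $s\mathbf 1_{\{i:\Delta_i<s\}}$ is feasible and has $\rho_i\ge\max\{\Delta_i,s\}$. Hence $H\le\Sigma$.

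Conversely, let $k=|\{i:\Delta_i\le s\}|$. Letting $t\downarrow s$ shows that $s\psi(k)\ge\epsilon$, and in particular $k\ge1$. Take any feasible $x$, and put $B=\{i:x_i>6s\}$. If $|B|\ge k/6$, then monotonicity and the triangle inequality give

$$\|x\|>6s\,\psi(|B|)\ge s\,\psi(k)\ge\epsilon,$$

which is impossible. So $|B|<k/6$.

Fix a sorted order of the items, and assign to each item a nearest neighbor that is adjacent to it in this order. Each item is assigned at most twice. So fewer than $k/2$ items lie in $B$ or have their assigned neighbor in $B$. These items contribute at most $ks^{-2}/2\le\Sigma/2$ to $\Sigma$. Every other item has

$$\rho_i(x)\le\Delta_i+12s\le13\max\{\Delta_i,s\}.$$

Therefore $H\ge\Sigma/338$.

**Part 2.** For fixed $x$, every $m_{ij}(x)$ is smallest when $\theta$ is constant, so constant vectors maximize $H$. For such $\theta$, the convex program is invariant under permutations within groups. It therefore has an optimizer that takes a single value $\bar x_h$ on each group $G_h$.

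Since $n_h\ge2$, every vector of this form has $\bar x_h\le\rho_i\le2\bar x_h$ for $i\in G_h$. Substitute $y_h=w(h)^{1/q}n_h^{1/p}\bar x_h$. Up to a factor four, $H$ equals

$$\min\Big\{\sum_hA_hy_h^{-2}:\ y\ge0,\ \|y\|_q\le\epsilon\Big\}.$$

The minimizer has $y_h\propto A_h^{1/(q+2)}$, which gives the formula.

**Part 3.** Let $\gamma=\sqrt n$, and let $N$ be the true objective. By parts 1 and 2, both worst-case hardnesses are $\Theta(\gamma^{2+2/p+2/q}/\epsilon^2)$.

If $p\le q$, let $B$ contain one item from each group. Otherwise let $B$ be one whole group. In either case,

$$N(\mathbf 1_B)=\gamma^{\min\{1/p,1/q\}},\qquad \psi(\gamma)\ge\gamma^{\max\{1/p,1/q\}},$$

where $\psi$ refers to the group-blind envelope. Choose an interior instance in which the items of $B$ are tied and all other score differences are at least $\lambda/n$.

The vector $x=\epsilon\mathbf 1_B/N(\mathbf 1_B)$ shows that the group-aware hardness is at most

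$$\gamma N(\mathbf 1_B)^2/\epsilon^2+n^3/\lambda^2=O\big(\gamma N(\mathbf 1_B)^2/\epsilon^2\big).$$

In part 1 we have $s\le\epsilon/\psi(\gamma)$. So the group-blind hardness is $\Omega(\gamma\,\psi(\gamma)^2/\epsilon^2)$. The ratio is $\Omega(n^{|1/p-1/q|})$. ∎

### B.5 Impossibility of pointwise optimality

*Proof of Theorem 10.* The objective is the $\ell_1$ norm.

**Class of instances.** Form a set $M$ of $n/2$ disjoint pairs $e=(i_e,j_e)$ with $i_e\in G_1$ and $j_e\in G_2$. Choose points $z_e$ with spacing $\lambda/n$, at distance at least $\lambda$ from the endpoints of $J$. Put $g=600/n^2$. In the instance $\theta^R$, item $i_e$ has score $z_e$. Item $j_e$ has score $z_e+g$ if $e\in R$, and $z_e-g$ otherwise.

All gaps equal $g$, and Theorem 11(1) applies with $s=g$. Hence $H(\theta^R,\epsilon)=\Theta(n/g^2)=\Theta(n^5)$.

**Every ranker is slow somewhere.** A ranking with error below $\epsilon$ misorders fewer than $\epsilon/g=|M|/300$ pairs of $M$. Let $\hat R$ be the set of pairs with $j_e$ above $i_e$. Lemma 12, with $\mathcal K=2^M$ and $m_e=g$, gives an instance with expected cost $\Omega(n^5)$.

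**A ranker designed for $\theta^R$.** Put $\eta=n^{-5/3}$. The ranker first renames the items uniformly at random, keeping their group labels. This makes it symmetric. It then proceeds as follows.

1. Sample each item $O(\eta^{-2}\log n)$ times, so that all the means $\mu_i$ are estimated to within $\eta$ with probability at least $1-1/n$. Sort the items by their estimates, and cut the list into blocks of two.
2. Check that each block has one item from each group. Check also that estimates differ by at most $3\eta$ within a block, and by more than $2\eta$ across blocks.
3. Form a candidate ranking by keeping the order of the blocks. Within the $k$-th block, order the two groups as in the $k$-th highest pair of $\theta^R$.
4. Draw $\lceil30n^{1/3}/\lambda\rceil$ blocks independently and uniformly. For each, check that the majority of an odd number of fresh comparisons agrees with the candidate. Use $O(g^{-2}\log n)$ comparisons, so that a pair with gap $g$ is ordered correctly with probability at least $1-n^{-2}$.
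5. If all checks pass, return the candidate. Otherwise run Algorithm 1 with confidence parameter $1/200$.

**Correctness on every instance.** Suppose that the estimates are accurate and the checks in Step 2 pass. Then the blocks are correctly ordered, and each misordered block contributes at most $5\eta/\lambda$ to the error. If the candidate has error at least $1/n$, then at least a fraction $2\lambda n^{-1/3}/5$ of the blocks are misordered.

A misordered block fails its check with probability at least $1/2$. Hence such a candidate passes Step 4 with probability at most $\exp(-6)$. The total failure probability is at most $1/n+\exp(-6)+1/200$, which is at most $1/100$ for large $n$.

**Cost on $\theta^R$.** Steps 1 and 4 each use $O(n^{13/3}\log n)$ comparisons. For large $n$, we have $g/\lambda\le\eta$ and $\lambda(\lambda/n-2g)>4\eta$. So accurate estimates recover the true pairs as blocks and pass Step 2, and the candidate is then the true ranking.

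Algorithm 1 is therefore called with probability $O(1/n)$. By Theorem 6 its expected cost is $O(n^5\log n)$, so it adds only $O(n^4\log n)$ to the expectation. The total expected cost is $O(n^{13/3}\log n)$. ∎
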